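# A Short Proof that Counterfactually Fair Representations Satisfy Statistical Parity and Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian causal model, counterfactually fair representations are known to satisfy both individual fairness and statistical parity. The existing proof treats the two properties by separate calculations with densities. In this paper, we derive both from one identity: the representation can be sampled by subtracting the group effect from the features, adding Gaussian noise, and applying a random map that does not depend on the individual. Each property then follows in a few lines. The argument gives explicit Lipschitz constants and shows that the linearity and uniformity assumptions previously required for statistical parity are unnecessary. We also give a short proof of the companion theorem for deterministic causal models, without its assumption of a uniform prior.

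## 1 Introduction

Machine learning models inform many decisions about people, and there are several ways to ask whether those decisions are fair. Three common ones are 1) *statistical parity* (SP), under which every group receives the same distribution of predictions; 2) *individual fairness* (IF), under which nearby inputs receive nearby predictions (Dwork et al., 2012); and 3) *counterfactual fairness* (CF), under which an intervention on a person's group leaves the distribution of that person's prediction unchanged (Kusner et al., 2017).

These notions differ in general (Silva, 2024), but assumptions on the causal model can link them. For example, CF leads to SP under suitable independence assumptions (Fawkes et al., 2022; Rosenblatt & Witter, 2023). The paper *On the Connection Between Counterfactually fair representation, Statistical Parity and Individual Fairness*, cited below as [S], links all three. Its main result (Theorems 1–3) is that in a Gaussian causal model, the representation of Zuo et al. (2023) and its posterior mean satisfy IF and SP. It proves IF by computing the posterior density, evaluating a Kullback–Leibler divergence and applying Pinsker's inequality. It proves SP by a separate calculation with Jacobians.

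In this work, we replace both calculations with a sampling formula for the representation,

$$H(x,a)\overset{d}{=}G\big(x-f(a)-b-\tilde\varepsilon\big).$$

Here $f(a)$ is the group effect, $b$ is an intercept, $\tilde\varepsilon$ is Gaussian noise, and $G$ is a random map that does not depend on $(x,a)$. IF holds because a small shift changes a Gaussian distribution only slightly. SP holds because $X-f(A)$ is independent of $A$.

The ingredients are known. The formula is an instance of Matheron's rule for Gaussian conditioning, whose standard proof we include (see Wilson et al., 2021). Removing the group effect appears in Kusner et al. (2017) and Chen et al. (2022). The latter also observe that equal processed features give equal posteriors across groups. Our contribution is to combine these ideas into one short proof of the whole result.

Section 2 fixes notation, Section 3 states the theorems, Section 4 compares the proofs, and Section 5 concludes. The complete proof of the main result consists of Appendices A.1–A.4 and Lemma 2.

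## 2 Preliminaries

### 2.1 Definition of the fairness notions

Let $A$ be the sensitive attribute, $X$ the feature vector and $U$ the exogenous variable of a structural causal model. All variables take values in Borel subsets of Euclidean spaces, and all functions are Borel. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The total variation distance between the laws of $T$ and $T'$ is

$$d(T,T')=\sup_B\big|\Pr\{T\in B\}-\Pr\{T'\in B\}\big|.$$

A prediction $\hat Y$ satisfies CF if, given $X=x$ and $A=a$, the law of the counterfactual $\hat Y_{A\leftarrow\check a}$ is the same for all $\check a$. It satisfies SP if $\hat Y\perp A$. It satisfies IF if it is Lipschitz in $(x,a)$, where random outputs are compared in $d$ and deterministic outputs in $\|\cdot\|$.

### 2.2 Counterfactually fair representation

We use the construction of Zuo et al. (2023) in the form given in [S]. For a value $u$ of the exogenous variable, compute the expected features under each intervention on $A$, and combine them with a symmetric function. Call the result $\bar s(u)$, and put

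$$\varphi(u)=[\bar s(u),\,u].$$

The form of $\bar s$ plays no role below. It matters only that $\bar s$ is a fixed function of $u$.

**Definition 1** (Representations). Let $U^*$ be drawn from the posterior of $U$ given $X=x$ and $A=a$. The sampled and averaged representations are

$$H(x,a)=\varphi(U^*),\qquad r(x,a)=\mathbb E\,H(x,a).$$

The variable $H(X,A)$ has the law of $H(x,a)$ conditionally on $(X,A)=(x,a)$. Statements about $r$ apply whenever its defining expectation exists.

### 2.3 Problem formulation

We consider the two questions answered in [S]:

1. Are $H$ and $r$, and predictors built on them, Lipschitz in $(x,a)$?
2. Are $H(X,A)$ and $r(X,A)$ independent of $A$?

Our theorems carry the same numbers as their counterparts in [S]. No result of [S] is used in the proofs.

## 3 Theoretical Result

### 3.1 Connection between CF and IF

**Definition 2** (Gaussian causal model, GCM). In a GCM,

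$$U\sim\mathcal N(\mu_u,\Sigma_u),\qquad X\mid U,A\ \sim\ \mathcal N\big(WU+f(A)+b,\ \Sigma_x\big),$$

where $f$ is an arbitrary vector-valued function and $\Sigma_x$ is positive definite.

Our $W$ and $f$ are the $W_u$ and $f_a$ of [S], and a scalar effect added to every coordinate is a special case. The proofs in [S] invert both covariance matrices. Here $\Sigma_u$ may be singular.

Define

$$z(x,a)=x-f(a)-b,\qquad Z=z(X,A),\qquad \varepsilon=Z-WU,\qquad C=\Sigma_uW^{\mathsf T}\big(W\Sigma_uW^{\mathsf T}+\Sigma_x\big)^{-1}.$$

Let $(\tilde U,\tilde\varepsilon)$ be a copy of $(U,\varepsilon)$ that is independent of $(U,X,A)$, and let $G$ be the random map

$$G(t)=\varphi\big((I-CW)\tilde U+Ct\big).$$

**Lemma 1** (Sampling formula). In a GCM with $A\perp U$, the variables $U,\varepsilon,A$ are mutually independent, $\varepsilon\sim\mathcal N(0,\Sigma_x)$, and for every $(x,a)$,

$$H(x,a)\overset{d}{=}G\big(z(x,a)-\tilde\varepsilon\big).\tag{1}$$

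The individual enters (1) only through the center of the noise. This gives both Lipschitz bounds.

**Theorem 1.** In a GCM with $A\perp U$, let $f$ be $L_f$-Lipschitz and put $\kappa=\sqrt{1+L_f^2}$. Then for all $x,x',a,a'$,

$$d\big(H(x,a),H(x',a')\big)\le L_1\|(x,a)-(x',a')\|,\qquad L_1=\frac{\kappa\,\|\Sigma_x^{-1/2}\|}{\sqrt{2\pi}}.\tag{2}$$

If in addition $\bar s$ is $L_s$-Lipschitz, then

$$\|r(x,a)-r(x',a')\|\le L_2\|(x,a)-(x',a')\|,\qquad L_2=\kappa\sqrt{1+L_s^2}\,\|C\|.\tag{3}$$

The constant $L_1$ depends on neither the prior nor $W$. Both bounds pass to predictors.

**Theorem 2.** Suppose the inequalities in (2) and (3) hold with some constants $L_1,L_2$. Then every predictor $g$ satisfies

$$d\big(g(H(x,a)),g(H(x',a'))\big)\le L_1\|(x,a)-(x',a')\|,$$

and every $L_g$-Lipschitz predictor $g$ satisfies

$$\|g(r(x,a))-g(r(x',a'))\|\le L_gL_2\|(x,a)-(x',a')\|.$$

The next example shows that neither constant in Theorem 1 can be reduced by a universal factor.

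**Example 1.** Take scalar variables with $U\sim\mathcal N(0,\tau)$ for $\tau>0$, $W=\Sigma_x=1$, $b=0$, $\bar s=0$, and $f(a)=a$ on $[0,1]$. Then $C=\tau/(1+\tau)$, and Theorem 1 gives $L_1=1/\sqrt\pi$ and $L_2=\sqrt2\,C$. The best possible constants are $\sqrt{C/\pi}$ and $\sqrt2\,C$ (Appendix C). Thus $L_2$ is attained, and $L_1$ is approached as $\tau\to\infty$.

### 3.2 Connection between CF and SP under GCM

Formula (1) uses the data only through $Z=WU+\varepsilon$, which is independent of $A$. This gives statistical parity.

**Theorem 3.** In a GCM with $A\perp U$, the representations $H(X,A)$ and $r(X,A)$ are independent of $A$, separately and jointly. Hence every predictor built on them satisfies SP.

For $r$, [S] also assumes that $f$ is linear and that $A$ is uniformly distributed. Theorem 3 needs neither assumption, so it covers groups of unequal size.

### 3.3 Connection between CF and SP beyond GCM

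In a deterministic model, the role of $Z$ is played by the features that the individual would have in a fixed reference group.

**Theorem 4.** Let $X=F(U,A)$ with $A\perp U$. Then $H(X,A)\perp A$. If in addition

$$F(u,a)=F(u',a)\iff F(u,a')=F(u',a')\qquad\text{for all }u,u',a,a',\tag{4}$$

then $r(X,A)\perp A$.

For $r$, [S] also assumes that $U$ is uniform. That assumption is unnecessary, but (4) cannot simply be dropped, as the following smaller variant of Example 4 in [S] shows.

**Example 2.** Let $U$ and $A$ be independent and uniform on $\{-1,1\}$ and $\{0,1\}$, respectively, and let $X=AU$. The last coordinate of $r(X,A)$ is $\mathbb E[U\mid X,A]=AU$. It vanishes exactly when $A=0$, so SP fails.

## 4 Comparison with the Earlier Proof

The only earlier proof of the full result that we know is the one in [S]. Table 1 shows what replaces each of its steps.

Table 1: The two proofs. Equation numbers in the middle column refer to [S].

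| Step | Proof in [S] | Proof here |
|---|---|---|
| Posterior | Bayes' formula and completing the square (15–20) | One covariance is zero |
| IF for $H$ | Pinsker's inequality, Gaussian KL formula and matrix estimates (21–31) | Two shifts of the same noise are compared on a half-space |
| IF for $r$ | Shift of Gaussian integrals (32–41) | The same shift, as a one-line coupling |
| SP under GCM | Enumeration of preimages and Jacobians (42–67) | $Z\perp A$ |
| SP beyond GCM | Integrals of delta functions and sizes of level sets (71–86) | $(X,A)$ and $(Z,A)$ carry the same information |

One could shorten the first two steps of [S] by quoting the conjugate posterior formula, the Gaussian KL formula and Pinsker's inequality. Our proof needs none of the three. It quotes only two facts about Gaussian vectors: affine images are Gaussian, and uncorrelated jointly Gaussian vectors are independent.

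## 5 Conclusion

In a Gaussian causal model, the sampled representation is a randomized function of a noisy residual. The noise accounts for individual fairness, and the independence of the residual from the sensitive attribute accounts for statistical parity. The same formula handles the averaged representation. Together with its deterministic analogue, this recovers Theorems 1–4 of [S] under fewer assumptions.

**Limitation and Social Impact**

The guarantees require a correctly specified causal model and $A\perp U$. Individual fairness is measured in the Euclidean metric, which may not reflect similarity in a given application. The bound (2) weakens as the noise vanishes, and without noise it can fail for every constant: if $X=U$, distinct inputs have representations at total variation distance one.

## References

[S] *On the Connection Between Counterfactually fair representation, Statistical Parity and Individual Fairness.* Manuscript.

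B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. *ICML*, 2018.

D. Blackwell. On a class of probability spaces. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. 2, 1956.

G. Burgers, P. J. van Leeuwen and G. Evensen. Analysis scheme in the ensemble Kalman filter. *Monthly Weather Review* 126, 1998.

H. Chen, W. Lu, R. Song and P. Ghosh. On learning and testing of counterfactual fairness through data preprocessing. arXiv:2202.12440, 2022.

E. Dolera and E. Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380, 2020.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

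J. Fawkes, R. Evans and D. Sejdinovic. Selection, ignorability and challenges with causal fairness. *CLeaR*, 2022.

A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

M. J. Kusner, J. R. Loftus, C. Russell and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

T. Maciazek. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995, 2026.

L. Rosenblatt and R. T. Witter. Counterfactual fairness is basically demographic parity. *AAAI*, 2023.

R. Silva. Counterfactual fairness is not demographic parity, and other observations. arXiv:2402.02663, 2024.

Y.-X. Wang, S. E. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

J. T. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky and M. P. Deisenroth. Pathwise conditioning of Gaussian processes. *JMLR* 22, 2021.

R. Zhou and F. Liu. On inherent privacy of posterior sampling: a unified Rényi-divergence framework. arXiv:2610.19573, 2026.

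Z. Zuo, M. M. Khalili and X. Zhang. Counterfactually fair representation. *NeurIPS*, 2023.

## A Proofs

### A.1 Lemma 1

*Proof.* Given $(U,A)$, the law of $\varepsilon$ is always $\mathcal N(0,\Sigma_x)$. Since $A\perp U$, the variables $U,\varepsilon,A$ are mutually independent. Put

$$N=U-CZ=(I-CW)U-C\varepsilon.$$

The pair $(N,Z)$ is a linear function of $(U,\varepsilon)$, so it is Gaussian and independent of $A$. By the choice of $C$,

$$\operatorname{Cov}(N,Z)=\Sigma_uW^{\mathsf T}-C\big(W\Sigma_uW^{\mathsf T}+\Sigma_x\big)=0.$$

Thus $N,Z,A$ are mutually independent, and $N$ is independent of $(X,A)=(Z+f(A)+b,\,A)$. Since $U=N+Cz(X,A)$, the posterior of $U$ at $(x,a)$ is the unconditional law of

$$N+Cz(x,a)=(I-CW)U+C\big(z(x,a)-\varepsilon\big).$$

Replacing $(U,\varepsilon)$ by its copy and applying $\varphi$ gives (1). $\square$

*Remark on null sets.* Conditional laws are determined only almost everywhere. The version above agrees at every point with the Bayes version used in [S], which reweights the prior by $\exp(-\frac12\|\Sigma_x^{-1/2}(z-Wu)\|^2)$. Indeed, both depend only on $z=z(x,a)$, and both are weakly continuous in $z$ by dominated convergence. They agree almost surely at $Z$, which has full support, so they agree for all $z$.

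### A.2 Theorem 1

*Proof.* Write $z=z(x,a)$ and $z'=z(x',a')$. By the triangle and Cauchy–Schwarz inequalities,

$$\|z-z'\|\le\|x-x'\|+L_f\|a-a'\|\le\kappa\,\|(x,a)-(x',a')\|.$$

The randomness of $G$ comes from $\tilde U$, which is independent of $\tilde\varepsilon$. Hence (1) and Lemma 2 give

$$d\big(H(x,a),H(x',a')\big)\le d(z-\tilde\varepsilon,\,z'-\tilde\varepsilon)\le\frac{\|\Sigma_x^{-1/2}(z-z')\|}{\sqrt{2\pi}},$$

which proves (2).

If $\bar s$ is $L_s$-Lipschitz, then $\varphi$ is $\sqrt{1+L_s^2}$-Lipschitz. So $H(x,a)$ is integrable, being a Lipschitz function of a Gaussian vector, and (1) gives

$$\|r(x,a)-r(x',a')\|\le\mathbb E\,\|G(z-\tilde\varepsilon)-G(z'-\tilde\varepsilon)\|\le\sqrt{1+L_s^2}\,\|C(z-z')\|.$$

This proves (3). $\square$

### A.3 Theorem 2

*Proof.* By Lemma 2(a), applying $g$ does not increase $d$. Applying an $L_g$-Lipschitz $g$ multiplies Euclidean distances by at most $L_g$. $\square$

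### A.4 Theorem 3

*Proof.* Put $\rho(z)=\mathbb E\,G(z-\tilde\varepsilon)$. Since $(\tilde U,\tilde\varepsilon)$ is independent of $(X,A)$, formula (1) gives

$$\big(H(X,A),\ r(X,A),\ A\big)\overset{d}{=}\big(G(Z-\tilde\varepsilon),\ \rho(Z),\ A\big).$$

As $Z=WU+\varepsilon$, the first two entries on the right are functions of $(U,\varepsilon,\tilde U,\tilde\varepsilon)$, which is independent of $A$. If $r$ is undefined, omit the middle entry. $\square$

### A.5 Theorem 4

*Proof.* Given $(X,A)$, the variables $H(X,A)$ and $\varphi(U)$ have the same conditional law. Hence $(H(X,A),A)\overset d=(\varphi(U),A)$, and $H(X,A)\perp A$.

Now assume (4), fix a group $a_0$, and put $Z=F(U,a_0)$. By (4), the maps

$$(u,a)\mapsto(F(u,a),a)\qquad\text{and}\qquad(u,a)\mapsto(F(u,a_0),a)$$

have the same level sets. By Lemma 3, conditioning on $(X,A)$ is therefore the same as conditioning on $(Z,A)$. Since $A\perp(U,Z)$, the conditional law of $U$ given $(Z,A)$ equals its conditional law given $Z$. Thus $r(X,A)$ is almost surely a function of $Z$, and so it is independent of $A$. $\square$

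## B Lemmas for Proof

Both lemmas are classical. Let $\Phi$ denote the standard normal distribution function.

**Lemma 2.**

(a) If $V$ is independent of $(T,T')$, then $d\big(h(T,V),h(T',V)\big)\le d(T,T')$ for every function $h$.

(b) Let $T\sim\mathcal N(m,\Sigma)$ and $T'\sim\mathcal N(m',\Sigma)$ with $\Sigma$ positive definite, and put $\delta=\|\Sigma^{-1/2}(m-m')\|$. Then

$$d(T,T')=\Phi(\delta/2)-\Phi(-\delta/2)\le\delta/\sqrt{2\pi}.$$

*Proof.* (a) For fixed $B$ and $v$, the probabilities that $T$ and $T'$ lie in $\{t:h(t,v)\in B\}$ differ by at most $d(T,T')$. Average over the law of $V$.

(b) We may assume $\delta>0$. By (a), invertible affine maps preserve $d$, so we may also assume $\Sigma=I$, $m=0$ and $m'=\delta e_1$. The density of $T$ exceeds that of $T'$ exactly on the half-space $\{t_1<\delta/2\}$, so this set attains the supremum defining $d$. Its two probabilities are $\Phi(\delta/2)$ and $\Phi(-\delta/2)$. Finally, $\Phi'\le1/\sqrt{2\pi}$. $\square$

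The next lemma settles a measurability point in Theorem 4 and is not used for Theorems 1–3.

**Lemma 3** (Blackwell, 1956). Let $T,T_0$ be Borel maps from a Borel subset of a Euclidean space into Euclidean spaces. If they have the same level sets, they generate the same $\sigma$-algebra.

*Proof.* For a Borel set $B$, the sets $T(T_0^{-1}B)$ and $T(T_0^{-1}B^c)$ are disjoint. They are analytic, being Borel images of Borel sets. Lusin's separation theorem states that for two disjoint analytic subsets of a standard Borel space, some Borel set $D$ contains the first and misses the second (Kechris, 1995, Theorem 14.7). For this $D$ we have $T_0^{-1}B=T^{-1}D$. Exchanging $T$ and $T_0$ gives the reverse inclusion of $\sigma$-algebras. $\square$

## C Explanation of Example 1

By Appendix A.1, the posterior is the law of $N+Cz$. The map $\varphi$ keeps its argument as a coordinate, so it preserves $d$ by Lemma 2(a). Whenever $S=\operatorname{Cov}(N)$ is invertible, Lemma 2(b) therefore gives the exact distance

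$$d\big(H(x,a),H(x',a')\big)=2\Phi\Big(\tfrac12\big\|S^{-1/2}C(z-z')\big\|\Big)-1.$$

In Example 1, $S=(1-C)^2\tau+C^2=C$ and $z=x-a$. The largest value of $|z-z'|/\|(x,a)-(x',a')\|$ is $\sqrt2$, attained in the direction $(1,-1)$. Letting the displacement tend to zero in this direction shows that the best constant in (2) is $\sqrt{2C}/\sqrt{2\pi}=\sqrt{C/\pi}$. Also $r(x,a)=[0,\,C(x-a)]$, so the best constant in (3) is $\sqrt2\,C$.

Theorem 1 of [S] asserts only that suitable constants exist. We do not reproduce the values displayed in its proof (Equations 31 and 41 there), because they can be too small. For $\tau=1$ they equal $1/\sqrt8$ and $1/4$, whereas the best constants are $1/\sqrt{2\pi}$ and $1/\sqrt2$.

## D Related Work

The parity of the sampled representation $H$ is essentially the observation of Fawkes et al. (2022) and Rosenblatt & Witter (2023). As [S] points out, that observation does not cover $r$, which need not be a function of $U$. The closest precedent for our treatment of $r$ is the proof of Theorem 2 in Chen et al. (2022). There, Bayes' formula shows that the posterior depends only on the processed features, as a step toward testing CF.

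Wilson et al. (2021, Section 2.3) derive Matheron's rule by the decomposition used in Appendix A.1. Its form with noise added to the observation is familiar from ensemble Kalman filtering (Burgers et al., 1998). Dolera & Mainini (2020) prove Lipschitz bounds for far more general posteriors, using derivatives of densities and Poincaré inequalities.

Bounding a randomized procedure by writing it as Gaussian noise followed by post-processing is standard in differential privacy (Dwork & Roth, 2014; Balle & Wang, 2018). Dwork et al. (2012) noted the link between privacy and IF. The privacy of posterior sampling is studied by Wang et al. (2015) and, more recently, by Maciazek (2026) and Zhou & Liu (2026).
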